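# Truncated Krylov and Quasi-Newton Methods with Inexact Hessian Products: Which Retain Half of the Optimal Decrease?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated conjugate-gradient method (CG), truncated limited-memory BFGS (LBFGS) and the truncated direct incomplete orthogonalization method (DIOM) compute the same trust-region step in exact arithmetic. For a strictly convex model, that step achieves half of the optimal decrease. We determine which of the three methods retain this guarantee when errors make them differ. CG retains it under arbitrary errors in the Hessian-vector products, up to an additive term proportional to the error level and to the squared length of its path. The constant is independent of the dimension, the Hessian and the number of iterations. The guarantee extends to indefinite models, relative to the convexified model, and to floating-point arithmetic without reorthogonalization. DIOM retains it for every memory $m\ge2$. LBFGS does not: for every memory and every scaling, arbitrarily small product errors can reduce its share of the optimal decrease to an arbitrarily small fraction.

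**Key words.** Truncated conjugate-gradient method, LBFGS, DIOM, trust-region subproblem, inexact products, loss of orthogonality

**AMS subject classifications.** 65F10, 65G50, 90C20, 90C53

## 1. Introduction

We study the trust-region subproblem

$$\min_{x\in\mathbb R^n}\ q(x)=\tfrac12x^TAx-b^Tx\quad\text{subject to}\quad\|x\|\le\Delta,\tag{1}$$

where $A=A^T$ may be indefinite and $b\ne0$. The truncated CG method of Steihaug [13] and Toint [15] follows the CG iterates until they reach the boundary. Yuan [17] proved that if $A\succ0$ and the arithmetic is exact, the resulting step achieves at least half of the optimal decrease in (1).

Bourhis, Cordelier, Dussault, Mouhtal and Orban [1] propose truncated LBFGS($m$) and truncated DIOM($m$) as replacements for CG. In their experiments, both suffer less from loss of orthogonality. The two methods inherit their guarantees from CG because they coincide with it in exact arithmetic. The guarantees are therefore established only in the setting where the choice of method is irrelevant. We ask which of the three methods still returns a provably good step once errors separate them.

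### Related research

Yuan's theorem is also presented in [3, §7.5]. The recent preprint [19] proves a related guarantee for projected gradient steps. We know of no version of Yuan's theorem that allows inexact products or rounding errors.

Paige [11] and Greenbaum [5] founded the finite-precision theory of the Lanczos process and CG, and Chen [2] recently gave a simpler backward analysis. Those results identify the computed coefficients with those of an exact run on a larger matrix, up to perturbations that grow with the iteration count. The iterates of that run are not the computed iterates that a truncated method tests against the boundary. Strakoš and Tichý [14] showed that certain CG error identities survive rounding because they require only local orthogonality. We follow that principle.

Simoncini and Szyld [12] and van den Eshof and Sleijpen [16] bound the gap between true and recurred residuals under inexact products. Gratton et al. [4] control the resulting error in a convex quadratic, without a trust-region constraint.

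### Contributions

1. We bound the optimal decrease using only relations between consecutive iterations (Lemma 2).
2. We extend Yuan's theorem to inexact products and indefinite $A$, with an absolute constant in the error term (Theorem 6), and to floating-point arithmetic (Theorem 7).
3. We show that no such result holds for LBFGS($m$), with any positive fraction, for any $m\ge1$ (Theorem 9).
4. We prove the guarantee for DIOM($m$) with inexact products, uniformly in $m\ge2$ and in $A$ (Theorem 11).

### Notation

Norms are Euclidean, except for the 1-norm $\|\cdot\|_1$. Indices start at $0$, and $e_k$ is a coordinate vector. We set

$$\mu=\max\{0,-\lambda_{\min}(A)\},\qquad q_\sigma(z)=q(z)+\tfrac12\sigma\|z\|^2,\qquad q^*(\Delta)=\min_{\|z\|\le\Delta}q_\mu(z).$$

Thus $q^*$ is nonpositive and nonincreasing. If $A\succeq0$, it is the optimal value of (1). In general, it exceeds that value by at most $\frac12\mu\Delta^2$. Outside Section 5, the constants in $O(\cdot)$ are absolute.

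## 2. Background

Each method starts from $x_0=0$ and $r_0=b$, and recurs an approximation $r_k$ of $b-Ax_k$. Iteration $k$ produces a direction $d_k$, a computed curvature and a step length $\alpha_k$. It then sets $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

Let $\tau_k>0$ solve $\|x_k+\tau_kd_k\|=\Delta$. If the computed curvature is nonpositive or $\alpha_k\ge\tau_k$, the method resets $\alpha_k=\tau_k$ and returns $x_{k+1}$. We consider runs that end in this way, at an iteration $K$, and write

$$N=K+1,\qquad \gamma=\min_{k\le K}\|r_k\|,\qquad \Lambda_k=\sum_{j<k}\|s_j\|,\qquad\Lambda=\Lambda_{K+1}.$$

The number $\gamma$ is at least the stopping tolerance. The path length satisfies $\Delta\le\Lambda\le2N\Delta$.

Products have *error level* $\varepsilon$ if each request for $Av$ returns some $w$ with $\|w-Av\|\le\varepsilon\|v\|$. The errors need not be linear in $v$ or consistent between calls. The model thus covers finite differences, low-precision products and Hessians resampled at each call.

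With $w_k\approx Ad_k$, CG uses the curvature $d_k^Tw_k$, the initial direction $d_0=b$, and

$$\rho_k=\|r_k\|^2,\qquad\alpha_k=\frac{\rho_k}{d_k^Tw_k},\qquad r_{k+1}=r_k-\alpha_kw_k,\qquad d_{k+1}=r_{k+1}+\frac{\rho_{k+1}}{\rho_k}d_k.\tag{2}$$

We define $r_{K+1}$ by the same update, using the truncated $\alpha_K$. The other two methods are recalled in Sections 5 and 6.

## 3. A bound on the optimal decrease

In this section, $r_0=b,r_1,\dots,r_{K+1}$ and $p_0,\dots,p_K$ are arbitrary vectors, and $\rho_k,\delta_k$ are positive scalars. Put $p_{-1}=0$, $s_k=\delta_kp_k$, $x_k=\sum_{j<k}s_j$, and

$$\pi_k=\sum_{j\le k}\frac1{\rho_j},\qquad\Omega=\sum_{k\le K}\delta_k,\qquad f_k=r_k-r_{k+1}-As_k,\qquad c_k=p_k-p_{k-1}-\frac{r_k}{\rho_k}.$$

In every application, $p_k=d_k/\rho_k$ and $\delta_k=\alpha_k\rho_k$.

**Assumption A.** There are $\varepsilon,\eta,\eta_k\ge0$ and $\theta\in[0,1)$ such that

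- (a) $\|p_k\|^2\le(1+\theta)\pi_k$ for $k\le K$;
- (b) $(r_k+r_{k+1})^Tp_k$ is at least $1-\theta$ for $k\le K$, and at most $1+\theta$ for $k<K$;
- (c) $\|f_k\|\le\varepsilon\|s_k\|+\eta_k$ for $k\le K$, and $\sum_{k\le K}(\eta_k+\|c_k\|/\pi_k)\le\eta$.

Nothing is assumed about inner products between vectors from distant iterations. We first bound the decrease achieved.

**Lemma 1.** *Under Assumption A,* $q(x_{K+1})\le-\frac12(1-\theta)\Omega+\frac12\varepsilon\Lambda^2+\eta\Lambda$.

*Proof.* The gap $b-Ax_k-r_k=\sum_{j<k}f_j$ has norm at most $\varepsilon\Lambda_k+\eta$. Hence

$$\begin{aligned}q(x_k)-q(x_{k+1})&=\tfrac12\big((b-Ax_k)+(b-Ax_{k+1})\big)^Ts_k\\&\ge\tfrac12(1-\theta)\delta_k-\big(\tfrac12\varepsilon(\Lambda_k+\Lambda_{k+1})+\eta\big)(\Lambda_{k+1}-\Lambda_k).\end{aligned}$$

Sum over $k$. ∎

The next lemma bounds the decrease available. Its proof shortens the steps so that the residuals of a *shifted* system along the new path are combinations of $p_k$ and $r_k$ alone. This is a form of residual smoothing [18], and the weights solve the recurrence of a Stieltjes string [7].

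**Lemma 2.** *Under Assumption A, for all $J\le K$ and $z\in\mathbb R^n$,*

$$-q_\mu(z)\le\frac{1+\theta}2\sum_{k<J}\delta_k\Big(1-\frac{\pi_k}{\pi_J}\Big)^2+\sqrt{\frac{1+\theta}{\pi_J}}\,\|z\|+\Xi,$$

*where $\Xi=\varepsilon(\|z\|\Lambda_J+\frac12\Lambda_J^2)+\eta(\|z\|+\Lambda_J)$.*

*Proof.* We may assume $z\ne0$. Fix $\sigma>\mu$ and let $B=A+\sigma I\succeq(\sigma-\mu)I$. Starting from $\psi_J=0$ and some $\phi_J>0$, define backwards

$$\psi_{k-1}=\psi_k+\phi_k/\rho_k\quad(0\le k\le J),\qquad\phi_k=\phi_{k+1}+\sigma\delta_k\psi_k\quad(0\le k<J).\tag{3}$$

Scale $\phi_J$ so that $\psi_{-1}=1$. Then $0\le\psi_k\le1$, and $\phi_k$ is positive and nonincreasing. Therefore

$$\phi_k\pi_k\le\sum_{j\le k}\phi_j/\rho_j\le1.\tag{4}$$

Define

$$a_k=\phi_kp_{k-1}+\psi_{k-1}r_k,\qquad a_k^+=\phi_kp_k+\psi_kr_k,\qquad z_k=z-\sum_{j<k}\psi_js_j.$$

We have $a_0=b$, $a_J^+=\phi_Jp_J$ and $\|z_k\|\le\|z\|+\Lambda_k$. By (3),

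$$a_k^+-a_k=\phi_kc_k,\qquad a_k^+-a_{k+1}=\psi_k(Bs_k+f_k).$$

Let $Q(a,y)=2a^Ty-y^TBy$, so that $Q(a_0,z_0)=-2q_\sigma(z)$. The two relations above give

$$\begin{aligned}Q(a_k,z_k)-Q(a_k^+,z_k)&=-2\phi_kc_k^Tz_k,\\Q(a_k^+,z_k)-Q(a_{k+1},z_{k+1})&=\psi_k(a_k^++a_{k+1})^Ts_k+\psi_kf_k^T(z_k+z_{k+1}).\end{aligned}$$

By (c) and (4), the terms containing $c_k$ ($k\le J$) and $f_k$ ($k<J$) sum to at most $2\Xi$. By (a), (b) and (3), for $k<J$,

$$\begin{aligned}\psi_k(a_k^++a_{k+1})^Ts_k&=\delta_k\psi_k\big[(\phi_k+\phi_{k+1})\|p_k\|^2+\psi_k(r_k+r_{k+1})^Tp_k\big]\\&\le(1+\theta)\big[(\phi_k^2-\phi_{k+1}^2)\pi_k/\sigma+\delta_k\psi_k^2\big].\end{aligned}$$

In addition, $Q(a_J^+,z_J)\le\|a_J^+\|^2/(\sigma-\mu)\le(1+\theta)\phi_J^2\pi_J/(\sigma-\mu)$. Telescoping and summation by parts yield

$$-2q_\sigma(z)\le(1+\theta)\Big[\mathcal E(\psi)+\phi_J^2\pi_J\Big(\frac1{\sigma-\mu}-\frac1\sigma\Big)\Big]+2\Xi,\tag{5}$$

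where

$$\mathcal E(\psi)=\sum_{k<J}\delta_k\psi_k^2+\frac1\sigma\sum_{k\le J}\rho_k(\psi_{k-1}-\psi_k)^2.$$

Regard $\mathcal E$ as a convex function of $\psi_0,\dots,\psi_{J-1}$, with $\psi_{-1}=1$ and $\psi_J=0$ fixed. At our weights, its partial derivatives are $2\delta_k\psi_k-2(\phi_k-\phi_{k+1})/\sigma=0$. Our weights thus minimize $\mathcal E$. Comparison with the weights $1-\pi_k/\pi_J$ gives

$$\mathcal E(\psi)\le\sum_{k<J}\delta_k(1-\pi_k/\pi_J)^2+\frac1{\sigma\pi_J}.$$

By (4), $\phi_J^2\pi_J\le1/\pi_J$. Substitute both bounds into (5) and add $(\sigma-\mu)\|z\|^2$:

$$-2q_\mu(z)\le(1+\theta)\sum_{k<J}\delta_k(1-\pi_k/\pi_J)^2+\frac{1+\theta}{(\sigma-\mu)\pi_J}+(\sigma-\mu)\|z\|^2+2\Xi.$$

Minimizing over $\sigma>\mu$ completes the proof. ∎

For $0<\Delta\le\Lambda$, let $J$ satisfy $\Lambda_J<\Delta\le\Lambda_{J+1}$. Put $\delta'=(\Delta-\Lambda_J)/\|p_J\|$ and $\Omega_\Delta=\delta'+\sum_{k<J}\delta_k$. This is the part of $\Omega$ accumulated when the path has length $\Delta$.

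**Proposition 3.** *Under Assumption A, for $0<\Delta\le\Lambda$,*

$$-q^*(\Delta)\le(1+\theta)\Omega_\Delta+\tfrac32\varepsilon\Delta^2+2\eta\Delta.$$

*Proof.* Apply Lemma 2 with this $J$ and $\|z\|\le\Delta$. Then $\Xi\le\frac32\varepsilon\Delta^2+2\eta\Delta$, and (a) gives

$$\|z\|\le\Delta\le\sqrt{1+\theta}\,\Big(\delta'\sqrt{\pi_J}+\sum_{k<J}\delta_k\sqrt{\pi_k}\Big).$$

It remains to use $\frac12(1-t)^2+\sqrt t\le\frac12(1-t)+\frac12(1+t)=1$ with $t=\pi_k/\pi_J\in[0,1]$. ∎

**Corollary 4.** *Let Assumption A hold with $\varepsilon=0$, $\theta\le1/5$ and $\eta\le\theta/\sqrt{\pi_K}$. Then*

$$q(x_{K+1})\le-\tfrac12(1-5\theta)\Omega,\qquad q^*(\Lambda)\ge-(1+5\theta)\Omega.$$

*Consequently, $q(x_{K+1})\le(\frac12-5\theta)q^*(\Lambda)$.*

*Proof.* By (a), $\Lambda\le2\sqrt{\pi_K}\,\Omega$, so $\eta\Lambda\le2\theta\Omega$. Apply Lemma 1 and Proposition 3 with $\Delta=\Lambda$, and use $(1-5\theta)/(1+5\theta)\ge1-10\theta$. ∎

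The last lemma of this section reduces (a) and (b) to one-step estimates.

**Lemma 5.** *Let $k\le K$ and $0\le\kappa<1/5$. Suppose that*

$$\begin{aligned}&\text{(i)}&&|r_j^T(p_j-p_{j-1})-1|\le\kappa/N&&(j\le k),\\&\text{(ii)}&&\big|\,\|p_j\|^2-\|p_{j-1}\|^2-(1+2r_j^Tp_{j-1})/\rho_j\,\big|\le\kappa\pi_j/N&&(j\le k),\\&\text{(iii)}&&|(r_j-r_{j+1})^Tp_j-1|\le\kappa/N&&(j<k).\end{aligned}$$

*Then $\big|\|p_j\|^2-\pi_j\big|\le5\kappa\pi_j$ for $j\le k$. If $k=K$ and also*

$$\text{(iv)}\quad(r_K-r_{K+1})^Tp_K\le1+\kappa/N,$$

*then (a) and (b) hold with $\theta=5\kappa$.*

*Proof.* By (i) and (iii), consecutive terms of

$$0=r_0^Tp_{-1},\quad r_0^Tp_0-1,\quad r_1^Tp_0,\quad r_1^Tp_1-1,\quad\dots,\quad r_k^Tp_k-1$$

differ by at most $\kappa/N$. All terms thus have modulus at most $(2k+1)\kappa/N\le2\kappa$. Summing (ii) gives the first claim, and hence (a). When $k=K$, (iv) adds $r_{K+1}^Tp_K\ge-2\kappa$, and (b) follows. ∎

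## 4. The truncated conjugate-gradient method

### 4.1. Inexact products

The next theorem also covers *truncation by length*, in which $\tau_k$ is replaced with $(\Delta-\Lambda_k)/\|d_k\|$. That rule returns a feasible step with $\Lambda=\Delta$.

**Theorem 6.** *Let $A$ be any symmetric matrix. Run truncated CG, with either truncation rule, using products of error level $\varepsilon\ge0$. The returned step $x=x_{K+1}$ satisfies*

$$q(x)\le\tfrac12q^*(\Delta)+\tfrac54\varepsilon\Lambda^2.\tag{6}$$

*Let $\nu=\rho_K/\|d_K\|$. If $\Lambda=\Delta$ or $\nu\ge2\varepsilon\Lambda$, then*

$$q(x)\le\tfrac12q^*(\Delta)+\tfrac54\varepsilon\Delta^2.\tag{7}$$

*Proof.* By (2), $p_k=p_{k-1}+r_k/\rho_k$. Thus $c_k=0$, while $\|f_k\|\le\varepsilon\|s_k\|$. If $r_k^Tp_{k-1}=0$, then

$$r_k^Tp_k=1,\qquad\|p_k\|^2=\|p_{k-1}\|^2+1/\rho_k,\qquad r_{k+1}^Tp_k=1-\alpha_kd_k^Tw_k/\rho_k.$$

The last quantity is zero for $k<K$ and nonnegative for $k=K$, whatever the errors. By induction, the classical identity $\|p_k\|^2=\pi_k$ [6, Theorem 5:3] remains exact, and Assumption A holds with $\theta=\eta=0$.

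Since $\|p_k\|\le\|p_K\|=1/\nu$, we have $\Omega\ge\Omega_\Delta+\nu(\Lambda-\Delta)$. Lemma 1 and Proposition 3 now give

$$q(x)\le\tfrac12q^*(\Delta)+\tfrac54\varepsilon\Delta^2-\tfrac12(\Lambda-\Delta)\big(\nu-\varepsilon(\Lambda+\Delta)\big).$$

Both claims follow because $\nu>0$ and $\Delta\le\Lambda$. ∎

In exact arithmetic, $\nu$ is the residual norm of the minimum-residual method [8]. The quantity $\varepsilon\Lambda$ bounds the residual gap. The condition $\nu\ge2\varepsilon\Lambda$ therefore says that the run has not reached its noise level. Since $\nu\ge\gamma/\sqrt N$, it holds whenever $\gamma\ge4N^{3/2}\varepsilon\Delta$.

Three one-step examples, each with $t\downarrow0$, show that the form of (7) cannot be improved.

- *The factor $\frac12$ is optimal*, as is known [17]. Take $A=\operatorname{diag}(0,1)$, $b=(1,t)$, and $\Delta$ equal to the length of the first full step. Then $q(x)=-\frac12\Delta\|b\|$ and $q^*(\Delta)\le-\Delta$.
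- *The shift $\mu$ cannot be replaced with $\sigma<\mu$.* For $A=\operatorname{diag}(0,-\mu)$ and $b=(t,0)$, we have $q(x)=-t\Delta$, whereas $q_\sigma(\Delta e_1)=-\frac12(\mu-\sigma)\Delta^2$.
- *The constant $\frac54$ cannot be lowered below $\frac12$.* For $n=1$, $A=\varepsilon$, $b=t$ and $w_0=0$, we have $q(x)=\frac12\varepsilon\Delta^2-t\Delta$.

### 4.2. Floating-point arithmetic

We now allow errors in every operation, using the kernel model of [2]:

$$|\mathrm{fl}(u^Tv)-u^Tv|\le\xi\|u\|\|v\|,\qquad\|\mathrm{fl}(Av)-Av\|\le\xi\|A\|\|v\|,$$

$$\|\mathrm{fl}(u+\alpha v)-(u+\alpha v)\|\le\xi(\|u\|+|\alpha|\|v\|).$$

Quotients have relative error at most $\xi$. Barring underflow and overflow, standard arithmetic satisfies this model with $\xi$ equal to $O(n^{3/2})$ times the unit roundoff.

The symbols in (2) now denote computed values, and $\tilde x_k$ denotes the computed iterate. We keep $x_k=\sum_{j<k}\alpha_jd_j$. To set aside the rounding of $\tau_K$, we take $\Delta=\|\tilde x_{K+1}\|$ and require only that $\|\tilde x_k\|\le2\Delta$ for all $k$.

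**Theorem 7.** *There are absolute constants $\chi_0,C>0$ such that, for every symmetric $A$, if*

$$\chi:=\xi N^2\,\frac{\|b\|+\|A\|\Delta}{\gamma}\le\chi_0,$$

*then $q(\tilde x_{K+1})\le(\frac12-C\chi)\,q^*(\Delta)$.*

*Proof.* Let $\Gamma=\|b\|+\|A\|\Delta$. Since $\gamma\le\|b\|$, we have $\xi N^2\le\chi$.

*Iterates and residuals.* The iterate update gives $\|s_k\|\le5\Delta$ and $\|\tilde x_k-x_k\|=O(\xi N\Delta)$. Let $\Gamma'=\max_{k\le K+1}\|r_k\|$. The residual update gives

$$\alpha_k\|w_k\|\le3\Gamma',\qquad\|r_k-r_{k+1}-\alpha_kw_k\|\le4\xi\Gamma'.$$

Hence $\|f_k\|\le4\xi\Gamma'+5\xi\Gamma$. From $r_k=b-Ax_k-\sum_{j<k}f_j$ we obtain $\Gamma'=O(\Gamma)$, and so $\|f_k\|=O(\xi\Gamma)$.

*Directions.* The direction update gives $\|c_k\|\le3\xi(\|p_{k-1}\|+\|r_k\|/\rho_k)$. Therefore

$$\|p_k\|\le(1+3\xi)^N\sum_{j\le k}\|r_j\|/\rho_j=O(\sqrt{N\pi_k}),\qquad\|c_k\|=O(\xi\sqrt{N\pi_k}),$$

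where $\sqrt{N\pi_k}=O(N/\gamma)$. Insert $p_j=p_{j-1}+r_j/\rho_j+c_j$ and $\|r_j\|^2/\rho_j=1+O(\xi)$ into (i) and (ii) of Lemma 5. Their left-hand sides are $O(\xi N\Gamma/\gamma)$ and $O(\xi N\pi_j)$, respectively. Moreover,

$$(r_j-r_{j+1})^Tp_j=\alpha_j\,\mathrm{fl}(d_j^Tw_j)/\rho_j+O(\xi\Gamma\|p_j\|).$$

The first term on the right is $1+O(\xi)$ for $j<K$ and at most $1+\xi$ for $j=K$. Thus (i)–(iv) hold with $\kappa=O(\chi)$.

*Conclusion.* Since $\pi_k^{-1/2}=O(\|b\|)$,

$$\sum_{k\le K}\big(\|f_k\|+\|c_k\|/\pi_k\big)=O(\xi N^{3/2}\Gamma)=O(\chi/\sqrt{\pi_K}).$$

Corollary 4 therefore applies with $\theta=O(\chi)$. We have $\Delta\le(1+O(\chi))\Lambda$ and $\Lambda=O(\sqrt N\,\Omega/\gamma)$, so

$$|q(\tilde x_{K+1})-q(x_{K+1})|=O(\xi N\Delta\Gamma)=O(\chi)\,\Omega.$$

Finally, $q_\mu$ is convex and vanishes at $0$, which implies $q^*(\Delta)\ge\max\{1,\Delta/\Lambda\}\,q^*(\Lambda)$. Hence $q(\tilde x_{K+1})\le-(\frac12-O(\chi))\Omega$ and $q^*(\Delta)\ge-(1+O(\chi))\Omega$. ∎

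The theorem involves no condition number and permits complete loss of global orthogonality.

## 5. The limited-memory BFGS method

Truncated LBFGS($m$) [1, §6] uses $d_k=H_kr_k$, a product $w_k\approx Ad_k$, the curvature $d_k^Tw_k$, and

$$\alpha_k=r_k^Td_k/d_k^Tw_k,\qquad y_k=\alpha_kw_k,\qquad r_{k+1}=r_k-y_k.$$

Let $\mathcal I_k=\{i\ge0:k-m\le i<k\}$. The matrix $H_k$ results from a seed $\lambda_kI$, $\lambda_k>0$, by the updates [9]

$$H\leftarrow U_i^THU_i+\frac{s_is_i^T}{y_i^Ts_i},\qquad U_i=I-\frac{y_is_i^T}{y_i^Ts_i},$$

applied for $i\in\mathcal I_k$ in increasing order. The choice in [1] is $\lambda_k=1$, but we allow any seeds.

The next lemma describes runs on which the direction takes the form used in truncated flexible CG [10].

**Lemma 8.** *Let $r_0=b,r_1,\dots$ and $s_0,s_1,\dots$ be vectors, and put $y_k=r_k-r_{k+1}$. Suppose that, for each $k$, $r_k^Ts_i=0$ for $i\in\mathcal I_k$, $r_k^Ts_k>0$, and $s_k$ is a positive multiple of $\Pi_kr_k$, where*

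$$\Pi_k=I-\sum_{i\in\mathcal I_k}\frac{s_iy_i^T}{y_i^Ts_i}.$$

*Then, for any seeds and until truncation, these are the residuals and steps of a run of LBFGS($m$) with positive computed curvatures and error level $\max_k\|y_k-As_k\|/\|s_k\|$.*

*Proof.* We have $y_i^Ts_i=r_i^Ts_i>0$. Since $r_k$ is orthogonal to the stored steps, $H_kr_k$ is obtained from $\lambda_kr_k$ by applying the $U_i^T$ in increasing order of $i$. For $i<j$ in $\mathcal I_k$, we have $y_j^Ts_i=(r_j-r_{j+1})^Ts_i=0$. The product of the $U_i^T$ is therefore $\Pi_k$, and $s_k=\alpha_kd_k$ for some $\alpha_k>0$. Return $w_k=y_k/\alpha_k$. Then $d_k^Tw_k=r_k^Td_k/\alpha_k>0$, so the method selects this $\alpha_k$ and produces $r_{k+1}$. ∎

**Theorem 9.** *Let $m\ge1$, $\Delta\ge1$ and $M=(m+1)(\lceil\sqrt\Delta\rceil+1)$. For every $\varepsilon>0$, there exist $A\succeq0$ of order $m+2$ and a unit vector $b$ with the following property. For any seeds, there are products of error level $\varepsilon$ with which truncated LBFGS($m$) reaches the boundary with $N\le M$ and $\gamma\ge\frac12$, at a point $x$ such that*

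$$q(x)\ge-M,\qquad\text{whereas}\qquad q^*(\Delta)\le-\Delta/2.$$

*The fraction of the optimal decrease is thus at most $2M/\Delta$, which tends to $0$ as $\Delta\to\infty$.*

*Proof.* Let $\omega$ be large and $t=\omega^{-2}$. Constants in $O(\cdot)$ may depend on $m$ and $\Delta$, but not on $\omega$. Set

$$L=\sum_{j=0}^m(e_j-e_{j+1})(e_j-e_{j+1})^T,\quad D=\operatorname{diag}(1,\omega,\dots,\omega,1),\quad A=DLD,\quad b=e_0.$$

Let $\mathbf 1$ be the vector of ones. Moving along the null vector $D^{-1}\mathbf 1$ shows that $q^*(\Delta)\le-\Delta/\sqrt{2+mt}\le-\Delta/2$.

*A reference path.* For $k=i(m+1)+j$ with $0\le j\le m$, define

$$\bar s_k=e_0+\dots+e_j+i\mathbf 1,\qquad\bar r_k=e_j+i(e_{m+1}-e_0),\qquad\bar y_k=e_j-e_{j+1}.$$

Direct calculation gives $\bar y_k=L\bar s_k=\bar r_k-\bar r_{k+1}$ and $\bar r_k^T\bar s_k=1$. Also, $\bar y_k^T\bar s_l$ equals $1$ if $k\equiv l\pmod{m+1}$ and $0$ otherwise.

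It follows that, for $k\ge m$, the vectors $\bar s_{k-m},\dots,\bar s_k$ are independent and orthogonal to $\bar r_{k+1}\ne0$. They therefore span its orthogonal complement. The matrix $\bar\Pi_k$ built from the barred vectors annihilates the first $m$ of them and fixes $\bar s_k$. Hence, for $k\ge m$,

$$\bar r_{k+1}^Tg=0\quad\Longrightarrow\quad\bar\Pi_kg=(\bar r_k^Tg)\,\bar s_k.\tag{8}$$

*A run that follows it.* Use the variables $\tilde s_k=Ds_k$ and $\tilde r_k=D^{-1}r_k$, and build $\tilde\Pi_k$ from them. The inner products in Lemma 8 are unchanged. Its last condition becomes that $\tilde s_k$ is a positive multiple of $\tilde\Pi_kD^2\tilde r_k$. We construct vectors satisfying these conditions with

$$\tilde r_k=\bar r_k+O(t),\qquad\tilde s_k=\bar s_k+O(t)\qquad(k\le M).\tag{9}$$

For $k\le m$, take the barred vectors themselves. This is admissible because $\bar r_k=e_k$ and $\bar\Pi_ke_k=\bar s_k$.

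Let $k=i(m+1)+j>m$, and let $P$ be the orthogonal projector onto the complement of $\tilde s_{k-m},\dots,\tilde s_{k-1}$. By induction,

$$P\bar r_k=\bar r_k+O(t),\qquad P\bar y_k=\bar y_k+O(t).$$

Any choice $\tilde r_k=\bar r_k+O(t)$ gives $\tilde\Pi_k=\bar\Pi_k+O(t)$. We distinguish two cases.

If $j\ge1$, take $\tilde r_k=P\bar r_k$. Then $tD^2\tilde r_k=e_j+O(t)$. Since $\bar r_{k+1}^Te_j=0$ and $\bar r_k^Te_j=1$, (8) shows that

$$\tilde s_k:=t\,\tilde\Pi_kD^2\tilde r_k=\bar s_k+O(t).$$

If $j=0$, take $\tilde r_k=P\bar r_k+\vartheta tP\bar y_k$, with $\vartheta$ to be chosen, and put $g=D^2\tilde r_k$. Entries $1,\dots,m$ of $\bar r_k$ vanish, so $D^2P\bar r_k=O(1)$. Moreover, $tD^2P\bar y_k=-e_1+O(t)$ and $\bar r_{k+1}^Te_1=1$. There is thus a $\vartheta=O(1)$ for which $\bar r_{k+1}^Tg=0$. For this choice, $g=O(1)$ and $\bar r_k^Tg=\bar r_k^T\tilde r_k=\|\bar r_k\|^2+O(t)$. By (8),

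$$\tilde s_k:=\tilde\Pi_kg/\|\bar r_k\|^2=\bar s_k+O(t).$$

In both cases, $\tilde r_k$ is orthogonal to the stored steps and $\tilde r_k^T\tilde s_k=1+O(t)>0$. This proves (9).

*Properties of the run.* By (9),

$$y_k-As_k=D(\tilde r_k-\tilde r_{k+1}-L\tilde s_k)=O(1/\omega).$$

Both $\|s_k\|$ and $\|r_k\|$ are at least $1-O(t)$. For large $\omega$, Lemma 8 therefore gives a run of error level $\varepsilon$ with $\gamma\ge\frac12$.

The last entry of $\sum_{k<M}s_k$ is

$$\sum_{k<M}\lfloor k/(m+1)\rfloor+O(t)\ge\Delta+\sqrt\Delta-O(t).$$

Hence the boundary is reached within $M$ iterations. In the variable $\tilde x=Dx$, the objective is $\frac12\tilde x^TL\tilde x-e_0^T\tilde x$. It decreases monotonically along the reference path, by exactly $\frac12$ per step. Thus $q(x)\ge-M/2-O(t)\ge-M$. ∎

In Theorem 9, the quantities $N$, $\Lambda$ and $1/\gamma$ stay bounded as $\varepsilon\to0$. Neither (6) nor (7) can therefore hold for LBFGS($m$), even with a smaller positive fraction and a larger constant. Theorem 7 has no counterpart either: $\|A\|$ is of order $\omega^2$, so the errors above fit the kernel model with $\xi=O(\omega^{-3})$, for which $\chi\to0$. Singularity of $A$ is inessential, since adding $tI$ to $A$ changes the error level by at most $t$.

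## 6. The direct incomplete orthogonalization method

Let $m\ge2$, so that DIOM($m$) reduces to the Lanczos process in exact arithmetic. The value $m=\infty$ gives the full orthogonalization method (FOM).

The method starts from $\zeta_0=\|b\|$ and $v_0=b/\zeta_0$. It orthogonalizes $w_k\approx Av_k$ against the latest $m$ basis vectors and normalizes the remainder:

$$w_k=\sum_{i=k-m+1}^{k+1}t_{i,k}v_i.$$

Any $m+1$ consecutive basis vectors are orthonormal. Coefficients outside the indicated range and terms with negative indices are zero. We put $v_{K+1}=0$ if $t_{K+1,K}=0$. The truncated method [1, §6] uses the curvature $u_{k,k}$ and

$$\begin{gathered}u_{i,k}=t_{i,k}-\ell_iu_{i-1,k},\qquad\ell_{k+1}=t_{k+1,k}/u_{k,k},\qquad\zeta_{k+1}=-\ell_{k+1}\zeta_k,\\r_k=\zeta_kv_k,\qquad d_k=\zeta_k\Big(v_k-\sum_{i<k}u_{i,k}s_i/\zeta_i\Big),\qquad\alpha_k=1/u_{k,k}.\end{gathered}\tag{10}$$

We assume that the products have error level $\varepsilon$ and that the other operations are exact.

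Let $V=[v_0\ \cdots\ v_{K+1}]$, and let $R$ be the strict upper triangle of $G=V^TV$. Let $S$ be the symmetric tridiagonal matrix of order $K+2$ with diagonal $t_{0,0},\dots,t_{K,K},0$ and subdiagonal $t_{k+1,k}$. Let $T=(t_{i,k})$, completed with the last column of $S$, and put $E=T-S$. The second assertion below adapts Paige's commutator argument [11]; see also [2, Lemma 3.4].

**Lemma 10.** *Each column of $E$ has 1-norm at most $\varepsilon':=2N^2\varepsilon$. The entries of $RT-T^TR$ with both indices at most $K$ have modulus at most $5\varepsilon'$.*

*Proof.* Symmetry of $A$ gives

$$|v_i^Tw_j-v_j^Tw_i|\le2\varepsilon\qquad(i,j\le K).\tag{11}$$

In particular, $|E_{k-1,k}|\le2\varepsilon$. Let $a_k=\sum_{i\le k-2}t_{i,k}v_i$, so that $\|a_k\|^2=\sum_{i\le k-2}t_{i,k}^2$. For $k+2\le j\le\min\{K,k+m-1\}$, the vector $v_j$ is orthogonal to $v_{k-1}$, $v_k$ and $v_{k+1}$. Thus $v_j^Tw_k=v_j^Ta_k$, while $v_k^Tw_j=t_{k,j}$. By (11) and Bessel's inequality,

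$$\Big(\sum_{j=k+2}^Kt_{k,j}^2\Big)^{1/2}\le\|a_k\|+2\varepsilon\sqrt N.$$

Let $\Phi_k^2$ be the sum of $t_{i,j}^2$ over $i<k\le j\le K$ with $j\ge i+2$. Then $\Phi_0=0$, $\|a_k\|\le\Phi_k$, and

$$\Phi_{k+1}^2=\Phi_k^2-\|a_k\|^2+\sum_{j=k+2}^Kt_{k,j}^2\le(\Phi_k+2\varepsilon\sqrt N)^2.$$

Hence $\|a_k\|\le2K\varepsilon\sqrt N$. Each column of $E$ therefore has 1-norm at most $2\varepsilon+2KN\varepsilon\le\varepsilon'$.

The first superdiagonal of $R$ vanishes, so $RS-SR$ is strictly upper triangular. For $i<j\le K$, its $(i,j)$ entry equals $(GS)_{ij}-(GS)_{ji}$. Now $(GT)_{ij}=v_i^Tw_j$, and the entries of $G$ have modulus at most $1$. By (11), that entry has modulus at most $2\varepsilon+2\varepsilon'$. Adding $RE-E^TR$ contributes at most $2\varepsilon'$. ∎

**Theorem 11.** *There are absolute constants $\chi_0,C>0$ such that, for every symmetric $A$ and every $m\ge2$, if*

$$\chi:=N^5\varepsilon\Delta/\gamma\le\chi_0,$$

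*then the step returned by truncated DIOM($m$) satisfies $q(x_{K+1})\le(\frac12-C\chi)\,q^*(\Delta)$.*

*Proof.* Put $\rho_k=\zeta_k^2$, so that $\pi_k\le N/\gamma^2$. Note that $\varepsilon'\Delta/\gamma=2\chi/N^3$. A hat denotes the coefficient vector obtained by replacing each $v_i$ with $e_i$ in (10). For example, $p_k=V\hat p_k$, where $\hat p_k$ has entry $1/\zeta_k$ at index $k$ and zeros beyond it.

*One-step identities.* Induction in (10) gives

$$T\hat p_k=(u_{k,k}e_k+t_{k+1,k}e_{k+1})/\zeta_k.$$

Hence $r_k-r_{k+1}=VT\hat s_k$ for $k<K$, and we use this equation to define $r_{K+1}$. It follows that $\|f_k\|\le\varepsilon\|\hat s_k\|_1$.

The vectors $R\hat p_k$ and $T\hat p_k$ have disjoint supports. Therefore

$$\hat p_k^TGT\hat p_k=u_{k,k}/\rho_k+\hat p_k^T(RT-T^TR)\hat p_k.$$

Multiplying by $\delta_k$ and using Lemma 10, we obtain

$$\big|(r_k-r_{k+1})^Tp_k-\alpha_ku_{k,k}\big|\le5\varepsilon'\|\hat s_k\|_1\|\hat p_k\|_1.\tag{12}$$

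Here $\alpha_ku_{k,k}$ equals $1$ for $k<K$ and is at most $1$ for $k=K$.

From (10), $u_{i,k}/\zeta_i=\sum_{l\le i}t_{l,k}/\zeta_l$. Consequently,

$$p_k=\frac{r_k}{\rho_k}-\sum_{l<k}\frac{t_{l,k}}{\zeta_k\zeta_l}(x_k-x_l).$$

Since $-t_{k,k-1}s_{k-1}/(\zeta_k\zeta_{k-1})=p_{k-1}$, this gives

$$c_k=-\sum_{l<k}\frac{E_{l,k}}{\zeta_k\zeta_l}(x_k-x_l).\tag{13}$$

The same formula holds with hats. Because $\|x_k-x_l\|\le2\Delta$,

$$\|c_k\|\le\frac{4\chi}{N^3|\zeta_k|}\qquad\text{and}\qquad\|c_k\|\le2\varepsilon'\Delta\,\pi_k.\tag{14}$$

*Induction.* We claim that, for all $k\le K$,

$$\|\hat p_k\|_1\le2\sqrt{N\pi_k},\qquad\big|\|p_k\|^2-\pi_k\big|\le\pi_k/2.\tag{15}$$

These bounds imply $\|\hat s_k\|_1=\|s_k\|\,\|\hat p_k\|_1/\|p_k\|\le6\sqrt N\Delta$. The right-hand side of (12) is then $O(\chi/N)$.

Assume (15) at all indices below $k$. The hatted form of (13) gives

$$\|\hat c_j\|_1\le\frac{6N^{3/2}\varepsilon'\Delta}{\gamma|\zeta_j|}\le\frac{12\chi}{|\zeta_j|}\qquad(j\le k).$$

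Thus $\|\hat p_k\|_1\le(1+12\chi)\sum_{j\le k}|\zeta_j|^{-1}$. The first bound in (15) follows by the Cauchy–Schwarz inequality.

Next, (14) and the induction hypothesis give (i) and (ii) of Lemma 5, and (12) gives (iii), all with $\kappa=O(\chi)$. The constant depends only on the numerical constants in (15). For $\chi_0$ small enough, Lemma 5 yields the second bound in (15).

*Conclusion.* With (15) established at $k=K$, (12) gives (iv). Hence (a) and (b) hold with $\theta=O(\chi)$. Finally, by (14),

$$\sum_{k\le K}\big(\|f_k\|+\|c_k\|/\pi_k\big)\le6N^{3/2}\varepsilon\Delta+2N\varepsilon'\Delta=O(\chi/\sqrt{\pi_K}).$$

The result follows from Corollary 4 and $q^*(\Lambda)\le q^*(\Delta)$. ∎

## 7. Discussion

Memory is not needed to protect the quality of a truncated step. The CG recurrences enforce the local relations of Assumption A whatever the product errors, and those relations alone imply half of the optimal decrease. DIOM satisfies them approximately. LBFGS enforces conjugacy instead, and after a large peak in the residual, a tiny error can turn its direction almost along a level set. Thus LBFGS and DIOM have different worst-case guarantees, although they behave almost identically on the linear systems of [1].

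These results concern the returned step and not the number of products, so they do not conflict with the savings reported in [1]. The errors in Theorem 9 are chosen adversarially, and we do not claim that IEEE rounding produces them. Theorem 11 covers errors in the products only, and the powers of $N$ in Theorems 7 and 11 have not been optimized.

Three questions remain open. The best constant in (7) lies between $\frac12$ and $\frac54$. We do not know whether DIOM admits a bound independent of $N$. Finally, Theorem 9 relies on discarding pairs, so it does not settle the case of full-memory BFGS.
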